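# Subliminal Learning in Deep Networks: From One Gradient Step to Full Recovery of the Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

A student that shares a teacher's initialization can acquire the teacher's task by imitating a few untrained "ghost" outputs on pure noise. The original theory gives the sign of one gradient step, but not how much a long distillation transfers from a teacher that has learned features. We prove full transfer for tanh networks of any fixed depth with widths proportional to $n$. Given $m\ge\log n$ ghost outputs, online SGD on Gaussian noise recovers all hidden weights of the teacher to relative error $\varepsilon$ from $O((n^2/m)\log(1/\varepsilon))$ inputs. For arbitrary width ratios, this holds up to a width-independent amount of feature learning. For any fixed amount of feature learning, it holds once the widths taper by large enough constant factors. In the first case a single ghost output suffices, at a polylogarithmic cost. We also show that order $n/m$ gradient steps are needed. The proofs rest on a width-independent lower bound for the Fisher matrix of a trained deep network.

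## 1 Introduction

Distillation can transmit abilities that its data do not appear to contain. Cloud et al. (2025) trained a multilayer perceptron on MNIST while leaving three extra outputs untouched. A second copy of the initial network, trained only to match those outputs on noise, then classified digits with over 50% accuracy. They called this *subliminal learning*, and proved that one small imitation step does not move the student away from a teacher that has itself taken one small step.

The experiment involves many steps on both sides. Kitkana and Arora (2026) note that the one-step theory does not guarantee that the alignment persists. Zhang and Chen (2026) describe this as a local-to-global gap. Blank et al. (2026) explain the language-model effect through steering vectors, and leave the multilayer perceptron case open. We therefore ask:

> *Can gradient descent on a few ghost outputs, evaluated on noise, recover the features that a deep teacher has learned, and at what cost?*

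**Main Contributions.**

- **A few steps transfer almost nothing.** Constant transfer takes order $n/m$ full-batch steps (Result 1).
- **Full recovery.** Online SGD converges linearly to the teacher's weights in every layer. Every network shape admits a constant amount of feature learning, and every amount is admitted by suitable shapes (Result 2).
- **The Fisher geometry of ghost outputs.** For $m\ge\log n$, the Fisher matrix of a trained network has condition number $O(n/m)$. Its linearization remains accurate far beyond the lazy scale (Result 3).

**Closest earlier work.** Li et al. (2026) use a kernel to describe how ghost-output updates change task predictions. Brockers et al. (2026) study when the transfer succeeds and fails. In teacher–student theory, Zhong et al. (2017) prove local strong convexity for one hidden layer, and Dayi and Chen (2024) recover a rank-one perturbation of a two-layer base model. To our knowledge, no earlier result proves that subliminal learning recovers a deep, feature-learning teacher. Appendix A credits the techniques we use.

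## 2 Setting: Architecture and Distillation Protocol

**Architecture.** Fix a depth $L$ and a *shape* $\alpha_0\ge\dots\ge\alpha_L=1$. The widths are $n_\ell=\alpha_\ell n$, and the input dimension is $d=n_0$. With $\sigma=\tanh$,
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=\sigma(z^\ell),\qquad 1\le\ell\le L.$$
The task output is $a\cdot h^L$, for a fixed head with $|a_j|\le1/n$. The ghost outputs are $g_W=W^{L+1}h^L\in\mathbb R^m$, with $m\le n$. Hidden weights are initialized independently as $\mathcal N(0,1/n_{\ell-1})$. The ghost head is initialized at a matrix $B$ with independent uniform entries $\pm m^{-1/2}$.

**Norms and learning rates.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. For functions of $x\sim\mathcal N(0,I_d)$, let $\|F\|_p=(\mathbb E|F(x)|^p)^{1/p}$ and $\|F\|=\|F\|_2$. Layer $\ell$ has learning-rate multiplier $s_\ell=n/n_{\ell-1}$, the maximal update scaling of Yang and Hu (2021) up to constants. Put
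$$|E|_s^2=\sum_{\ell=1}^{L+1}|E^\ell|^2/s_\ell,\qquad \Lambda=\max\Big\{1,\sqrt{(\log n)/m}\Big\}.$$

**Teacher.** From the initial hidden weights $V_0$, run $T$ steps of
$$V^\ell_{t+1}=V^\ell_t-\gamma s_\ell\nabla_{V^\ell}\mathcal L_t^{\rm task}(V_t),\qquad \gamma T\le R.$$
Each $\mathcal L_t^{\rm task}$ averages at most $n$ terms $\mathrm{loss}(a\cdot h^L(x))$, with $|x|\le\sqrt d$ and $|\mathrm{loss}'|,|\mathrm{loss}''|\le1$. The data are arbitrary but fixed in advance. The teacher is $W_*=(V_T,B)$.

One step can move the last-layer preactivations of a task input by order $\gamma$ per neuron, whatever the shape. Thus $R$ measures the amount of feature learning. In the lazy regime this movement would be $O(n^{-1/2})$.

**Student.** The student starts at $W_0=(V_{t_0},B)$. This is the shared random initialization if $t_0=0$, and a shared pretrained model otherwise. It trains all $L+1$ matrices on
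$$\mathcal L(W)=\tfrac12\|g_W-g_{W_*}\|^2$$
by SGD, with step sizes $\eta s_\ell$ and $b$ fresh Gaussian inputs per step. Full-batch descent is $b=\infty$.

Throughout, $L,R,T$, the shape and a failure probability $\delta$ are fixed, and $n$ is sufficiently large. Constants $c,C>0$ do not depend on $n,m,b$ or the data.

## 3 Few-Step Analyses and their Shortcomings

One might iterate the one-step argument, or take the width to infinity at a fixed number of steps. When $m\ll n$, neither approach sees a constant amount of transfer.

> **Result 1 (Slow onset).** Let $m\ge\log n$ and $b=\infty$. With probability $1-O(1/n)$, for $\eta\le cm/n$ and $\eta t\le c$,
> $$|W_t-W_0|_s\le C\sqrt{\eta t}\;|W_*-W_0|_s.$$
> For $\eta\ge Cm/n$, the teacher is a linearly unstable fixed point.

**Diagnosing the mechanism.** Let $J_W$ be the derivative of $W\mapsto g_W$, and let $J=J_{W_*}$. The quadratic form $\|JE\|^2$ is the Fisher form, and also the Hessian of $\mathcal L$ at the teacher.

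For illustration, take $L=m=1$, a frozen head and orthonormal teacher rows. Let the rows $E_j$ of the perturbation be orthogonal to all teacher rows. With $Z$ standard normal,
$$\|JE\|^2=(\mathbb E\sigma'(Z))^2\Big|\sum_jB_jE_j\Big|^2+\operatorname{Var}(\sigma'(Z))\sum_j|E_j|^2.$$

The first term has eigenvalues of order $n$, so it limits the step size. It carries little of the teacher's update, because the signs $B_j$ cancel against an update that is independent of them. In the second term the signs are squared, so every neuron contributes coherently. This slower term carries the transfer. It vanishes for a linear activation.

## 4 Subliminal Learning Beyond the Lazy Regime

> **Result 2 (Full recovery).** Assume either of the following.
>
> **(a) Any shape.** The teacher's additional training satisfies $\gamma(T-t_0)\le c\Lambda^{-2}$.
>
> **(b) Any amount of training.** We have $m\ge\log n$, and each $\alpha_{k-1}$ exceeds a threshold depending only on $L,R,\delta$ and $\alpha_k,\dots,\alpha_L$.
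>
> Let $\eta\le c(m/n)/(1+n/b)$. With probability at least $1-2\delta$, for all $t$,
> $$|W_t-W_*|_s^2\le\delta^{-1}e^{-c\eta t/\Lambda^4}\,|W_0-W_*|_s^2.$$

*The task transfers.* The task outputs differ by at most $C|W_t-W_*|_s$, uniformly on $|x|\le\sqrt d$. The student therefore learns the teacher's task function without seeing a task input or a task output.

*Cost.* For $m\ge\log n$ and $b\le n$, relative error $\varepsilon$ takes $O((n^2/m)\log(1/\varepsilon))$ inputs. That is $O(\log(1/\varepsilon))$ ghost values per parameter. For $b\ge n$, it takes $O((n/m)\log(1/\varepsilon))$ steps, matching Result 1 in $n/m$.

*One ghost output.* For $m=1$, part (a) covers training up to $c/\log n$. This is still far above the lazy scale.

## 5 The Fisher Geometry of Ghost Outputs

The proof uses one property of the teacher: each neuron has an input direction that moves it, but barely moves any other neuron in its layer or below.

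**Definition.** A network is *$K$-regular* if the following hold.

1. For $\ell\le L$, $\|W^\ell\|_{\rm op}\le K$. For $2\le\ell\le L$, every column of $W^\ell$ has norm at least $\sqrt{s_\ell}/K$.
2. Each layer $\ell\le L$ has *probes* $\theta_j^\ell\in\mathbb R^d$, $j\le n_\ell$, forming a matrix of operator norm at most $K$. On a common set $\mathcal X$ of Gaussian measure at least $1-1/n$,
$$\partial_{\theta^\ell_j}z^\ell_j\ge1/K,\qquad |\partial_{\theta^\ell_j}z_i^k|\le n^{-1/4}\quad\text{for }k\le\ell,\ (k,i)\ne(\ell,j).$$

> **Result 3 (Conditioning and linearity).** With probability $1-O(1/n)$, the teacher is $K$-regular, with $K$ depending only on $L$ and $R$. For any $K$-regular teacher, with probability $1-O(1/n)$ over $B$, all $E$ satisfy
> $$c\Lambda^{-2}|E|\le\|JE\|\le C\sqrt{n/m}\,|E|.$$
> If also $|E|\le1$ and $t\in[0,1]$, then
> $$\|(J_{W_*+tE}-J)E\|\le C\Lambda^2|E|\,\|JE\|.$$

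The last inequality measures the linearization error against the Fisher norm itself. The plain bound $C\sqrt{n/m}\,|E|^2$ would give a convergence radius of only $\sqrt{m/n}$. An update can thus be strongly nonlinear on the task inputs it is aligned with, while acting almost linearly on noise.

## 6 Discussion and Future Work

In this model, logarithmically many outputs expose every hidden weight to a student that shares the initialization. Ordinary SGD extracts those weights, although the data contain nothing about the task.

**Limitations.** Long training at equal widths remains open: part (a) restricts the training, and part (b) restricts the shape. The constants and tapering factors are not explicit and may be very large. We assume tanh without biases, Gaussian noise, squared loss, a fixed task head and a fixed number of teacher steps. We do not treat sampled tokens or independently initialized students.

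## Appendix A Roadmap and Tools

Appendices B and C prove the inequalities of Result 3. Appendix D proves Results 1 and 2. Appendix E proves that trained networks are regular.

**Techniques from earlier work.** The use of the poles of tanh to separate neurons is from Fefferman (1994). Our probes are averaged versions of the entangled weights of Fiedler et al. (2023). Inequality (7) below is a tangential cone condition (Hanke et al., 1995). Vankadara et al. (2026) split sums over parallel units into coherent and cancelling parts for mixtures of experts, and Lemma 1(iii) is a split of that kind. Appendix E is a leave-one-out argument as in Ma et al. (2020).

In Appendices A–C, constants depend only on $L$ and $K$ unless stated otherwise. In particular, **they do not depend on the shape**, although the threshold for $n$ may. The symbol $\nabla$ differentiates in $x$.

- **(T1)** For smooth vector-valued $F$ and $p\ge2$, $\|F-\mathbb EF\|_p\le C_p\|\nabla F\|_p$ (Pisier, 1986).
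- **(T2)** $\|\nabla F\|^2\le\|F\|(\|\nabla F\|+\|\nabla^2F\|)$. This is Cauchy–Schwarz in the Hermite expansion.
- **(T3)** If $\xi$ is odd and $C$-Lipschitz, then $\|\xi y\|^2\le C(\|y\|^2+\|\nabla y\|^2)$. Indeed, $\mathbb E[c\xi^2y^2]\le\operatorname{Ent}(y^2)+\|y\|^2\log\mathbb Ee^{c\xi^2}$, and $\operatorname{Ent}(y^2)\le2\|\nabla y\|^2$ (Gross, 1975).
- **(T4)** For $\varphi\ge0$, $|\theta|\le K$ and $t\in[0,1]$, a change of variables gives $\mathbb E[\mathbf 1_{|\theta\cdot x|\le A}\,\varphi(x+t\theta)]\le e^{A+K^2}\mathbb E\varphi$.
- **(T5)** For a fixed unit vector $v$, $\mathbb Ee^{m|Bv|^2/4}\le2^{m/2}$. Hence $|Bv|\le C\Lambda$ with probability at least $1-n^{-20}$. By Jensen's inequality, likewise $\|Bu\|\le C\Lambda\|u\|$ for a fixed function $u$. Also, $\|B\|_{\rm op}\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5).

## Appendix B Upper Bounds

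Fix a $K$-regular network and an output matrix with $\|W^{L+1}\|_{\rm op}\le\sqrt n$. Let $D^\ell=\operatorname{diag}\sigma'(z^\ell)$. Define
$$G^{L+1}=I,\qquad P^\ell=G^{\ell+1}W^{\ell+1},\qquad G^\ell=P^\ell D^\ell,\qquad \bar G^\ell=\mathbb EG^\ell.$$
Let $\pi(x)$ be the largest column norm among $P^1,\dots,P^L$. We assume $\|\pi\|_8\le C\Lambda$, which covers two cases.

*The ghost head.* Each column is $Bv$, with $|v|\le C$ and $v$ independent of $B$. By (T5), a union bound and Markov's inequality, with probability at least $1-1/n$ the set $\{\pi>C\Lambda\}$ has measure at most $n^{-17}$. Since always $\pi\le C\sqrt n$, the assumption follows.

*A truncated network.* If a hidden preactivation is taken as the output, then $\pi\le C$. In this case we replace $\Lambda$ by $1$.

For a perturbation $E$, define the first variations
$$Y^\ell=E^\ell h^{\ell-1}+W^\ell U^{\ell-1},\qquad U^\ell=D^\ell Y^\ell,\qquad U^0=0,$$
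so that $f:=J_WE=Y^{L+1}=\sum_\ell G^\ell E^\ell h^{\ell-1}$. Put
$$e=|(E^1,\dots,E^L)|,\qquad N=\Lambda e+\sum_{\ell\le L+1}|\bar G^\ell E^\ell|\ \ge\ |E|.$$

**Lemma 1.**

(i) $\|Y^\ell\|_4+\|\nabla Y^\ell\|\le Ce$ for $\ell\le L$.

(ii) $\|\nabla f\|+\|\nabla^2f\|\le CN$.

(iii) $\|f-\sum_\ell\bar G^\ell E^\ell h^{\ell-1}\|\le C\Lambda e$.

(iv) If $e\le1$ and $t\in[0,1]$, then $\|J_{W+tE}E-f\|\le CNe$.

*Proof.* The hidden $z^\ell,h^\ell$ are odd and $C$-Lipschitz, and each $G^\ell$ is even. Let
$$\rho(x)=e+\sum_{\ell\le L}|E^\ell h^{\ell-1}|,\qquad \tau(x)=\pi\rho+\sum_{\ell\le L+1}|G^\ell E^\ell|.$$
By (T1), $\|\rho\|_p\le C_pe$. The recursion for $Y$ and its derivative give $|Y^\ell|+|\nabla Y^\ell|\le C\rho$. This proves (i).

Write $P_o$ for row $o$ of $P$. For any vector $y$ and matrix $M$,
$$|P^\ell\operatorname{diag}(y)|\le\pi|y|,\qquad \sum_o|\operatorname{diag}(P^\ell_o)M|^2\le\pi^2|M|^2.\tag{1}$$
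For constant $M$, the derivative of row $o$ of $G^\ell M$ is
$$\sum_{k=\ell}^L(\nabla z^k)^\top\operatorname{diag}\big(P^k_o\odot\sigma''(z^k)\big)\frac{\partial z^k}{\partial z^\ell}M.$$
So $|\nabla(G^\ell M)|\le C\pi|M|$, and (T1) gives $\|(G^\ell-\bar G^\ell)M\|_4\le C\Lambda|M|$. In particular, $\|\tau\|_4\le CN$. The function in (iii) is odd, and its derivative has norm at most $C\pi\rho+C\sum_\ell|(G^\ell-\bar G^\ell)E^\ell|$. Now (T1) proves (iii).

Let a dot denote the variation along $E$. We have $\dot G^{L+1}=0$ and
$$\dot P^{\ell-1}=\dot G^\ell W^\ell+G^\ell E^\ell,\qquad \dot G^\ell=\dot P^\ell D^\ell+P^\ell\operatorname{diag}(\sigma''(z^\ell)\odot Y^\ell).$$
Thus $|\dot P^\ell|\le C\tau$, and
$$\nabla f=\dot P^0=\sum_{\ell\le L+1}G^\ell E^\ell\nabla h^{\ell-1}+\sum_{\ell\le L}P^\ell\operatorname{diag}(\sigma''(z^\ell)\odot Y^\ell)\nabla z^\ell.\tag{2}$$
The chain rule also gives
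$$\nabla^2g_o=\sum_{\ell\le L}(\nabla z^\ell)^\top\operatorname{diag}\big(P_o^\ell\odot\sigma''(z^\ell)\big)\nabla z^\ell.\tag{3}$$
Varying (3) and using (1) yields
$$|\nabla^2f|\le C\sum_{\ell\le L}\big(\pi|\nabla Y^\ell|+\pi|Y^\ell|+|\dot P^\ell|\big)\le C\tau.$$
This proves (ii).

For (iv), mark quantities at $W+tE$ with a tilde. We have $\tilde z^\ell-z^\ell=tE^\ell h^{\ell-1}+\tilde W^\ell(\tilde h^{\ell-1}-h^{\ell-1})$. Forward induction gives, in every hidden layer,
$$|\tilde z-z|+\|\nabla\tilde z-\nabla z\|_{\rm op}+\|\nabla\tilde h-\nabla h\|_{\rm op}\le C\rho,\qquad |\tilde Y-Y|\le C\rho^2.$$
Backward, we have $\tilde G^{L+1}=G^{L+1}$ and
$$\tilde P^{\ell-1}-P^{\ell-1}=(\tilde G^\ell-G^\ell)\tilde W^\ell+tG^\ell E^\ell,\qquad \tilde G-G=(\tilde P-P)\tilde D+P(\tilde D-D).$$
Hence $|\tilde P-P|+|\tilde G-G|\le C\tau$. Changing the factors in (2) one at a time gives $|\nabla\tilde f-\nabla f|\le C\tau\rho(1+\rho)$. Since $\tilde f-f$ is odd, (T1) and Hölder's inequality prove (iv). ∎

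## Appendix C The Lower Bound

**Lemma 2.** For each $A\ge1$ there are $c_A,C_A>0$ with the following property. Let $|z(t)-z_0-\kappa t|\le c_A$ on $[0,1]$, where $z$ is smooth, $|z_0|\le A$ and $1/A\le\kappa\le A$. For smooth $y,v$ and $w\in\mathbb R$, the function $\varphi=\sigma'(z)y+w\sigma(z)+v$ satisfies
$$y(0)^2+w^2\le C_A\Big(\int_0^1\varphi'(t)^2dt+\sup|y^{(13)}|^2+\sup|v^{(13)}|^2\Big).$$

*Proof.* Subtract $\varphi(0)$ from $v$, so that $\int\varphi^2\le\int\varphi'^2$. Replace $y,v$ by their Taylor polynomials $p_1,p_2$ of degree 12. It remains to bound from below the linear map
$$(p_1,w,p_2)\mapsto\sigma'(z)p_1+w\sigma(z)+p_2\in L^2[0,1].$$

For $z=z_0+\kappa t$ this map is injective. Indeed, if the image vanishes, so does its meromorphic continuation. The infinitely many double poles of $\sigma'$ force $p_1=0$. The poles of $\sigma$ then force $w=0$, and so $p_2=0$.

Compactness gives a lower bound uniform in $(z_0,\kappa)$. Changing $z$ by $c_A$ changes the map by $O(c_A)$, which preserves that bound for small $c_A$. ∎

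Now fix a neuron $(\ell,j)$, its probe $\theta$, and $x\in\mathcal X$. Restrict all functions to $x+t\theta$ for $t\in[0,1]$, and write $\partial=d/dt$. Call the other neurons of layers $1,\dots,\ell$ the *background*. Let $\zeta=n^{-1/8}$.

**Lemma 3.** For $k\le\ell$ and $2\le q\le13$,
$$|\partial^qz^k|\le C\zeta^q,\qquad |\partial^qY^k|\le C\zeta^{q-1}\rho(x).$$
The same bounds hold for the background coordinates of $h^k$ and $U^k$, respectively.

*Proof.* We induct on $k$, starting from the affine $z^1$. The bound on $\partial^2z^k$ and regularity at $t=0$ give $|\partial z_i^k|\le C\zeta^2$ on the background. Also $|\partial z^k|\le C$.

The vector $\partial^qh^k$ is a sum of bounded multiples of coordinatewise products $\prod_i\partial^{q_i}z^k$, with $\sum_iq_i=q$. If some $q_i\ge2$, use the Euclidean norm for that factor and the maximum norm for the others. This gives $C\zeta^q$. Otherwise the norm is at most $C\zeta^{2(q-1)}\le C\zeta^q$. For $k<\ell$, multiplying by $W^{k+1}$ continues the induction.

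The same expansion bounds the background entries of $\partial^qD^k$ by $C\zeta^q$ for all $0\le q\le13$. For these $q$ we also have $|E^k\partial^qh^{k-1}|\le C\zeta^{q-1}\rho(x)$. Leibniz's rule and induction on $k$ now give the bounds for $Y^k$ and $U^k$. ∎

For layer $\ell$, let $\mathcal X_j=\mathcal X\cap\{|z_j^\ell|\le A,\ |\theta_j^\ell\cdot x|\le A\}$. For large $A$ and then large $n$, this set has measure at least $1/2$. By Lemma 3, Lemma 2 applies on it to $z(t)=z_j^\ell(x+t\theta_j^\ell)$. By (T4) and the operator-norm bound on the probes, every smooth $F$ satisfies
$$\sum_j\mathbb E\Big[\mathbf 1_{\mathcal X_j}\int_0^1|\partial_{\theta_j^\ell}F(x+t\theta_j^\ell)|^2dt\Big]\le C_A\|\nabla F\|^2.\tag{4}$$

**Lemma 4.** If $F=\sum_{k=0}^\ell w^k\cdot h^k$ with $\ell\le L$, then $|w|\le C\|F\|$.

*Proof.* The case $\ell=0$ is immediate. For $\ell\ge1$, apply Lemma 2 along each probe of layer $\ell$, with $y=0$ and coefficient $w_j^\ell$. By Lemma 3, the remaining terms have 13th derivative at most $C\zeta^{13}|w|$. Summing and using (4),
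$$|w^\ell|^2\le C\|\nabla F\|^2+o(1)|w|^2.$$
Formula (3), with the derivatives of $F$ in $h^k$ replacing $P_o^k$, gives $|\nabla^2F|\le C|w|$. Also $|\nabla F|\le C|w|$. So (T2) gives $\|\nabla F\|^2\le C\|F\||w|$.

By induction and (T1), $|(w^0,\dots,w^{\ell-1})|\le C(\|F\|+|w^\ell|)$. Together these bounds give
$$|w|^2\le C\|F\|^2+C\|F\||w|+o(1)|w|^2,$$
which implies the claim. ∎

Apply Lemma 4 to each coordinate of $\sum_\ell\bar G^\ell E^\ell h^{\ell-1}$. With Lemma 1(iii), this gives
$$N\le C(\|f\|+\Lambda e).\tag{5}$$

**Lemma 5.** Suppose the columns of $W^{L+1}$ have norm at least $\omega$, and $\|Y^L\|\ge\lambda e$, for fixed $\omega,\lambda>0$. Then $N\le C_{\omega,\lambda}\Lambda^2\|f\|$.

*Proof.* Let $u$ be column $j$ of $W^{L+1}$ divided by its squared norm. Since $f=E^{L+1}h^L+W^{L+1}U^L$,
$$u\cdot f=\sigma'(z_j^L)Y_j^L+w\sigma(z_j^L)+v,$$
where $w$ is constant and $v$ involves only background coordinates.

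Since $\sqrt n\,\zeta^{12}=1/n$, Lemma 3 bounds the 13th derivatives of $v$ and $Y_j^L$ by $C_\omega(\rho+N)/n$. Lemma 2 and (4) therefore give
$$\sum_j\mathbb E[\mathbf 1_{\mathcal X_j}(Y_j^L)^2]\le C_{A,\omega}\big(\|\nabla f\|^2+n^{-1/2}N^2\big).$$
On $\mathcal X^c$ use Cauchy–Schwarz. For the other two conditions defining $\mathcal X_j$, use (T3). With Lemma 1(i), this gives
$$\sum_j\mathbb E[\mathbf 1_{\mathcal X_j^c}(Y_j^L)^2]\le C(A^{-2}+n^{-1/2})e^2.$$

Choose $A$ so that the last expression is at most $\lambda^2e^2/2$. By (T2) and Lemma 1(ii),
$$e^2\le C_{\omega,\lambda}\big(\|f\|N+n^{-1/2}N^2\big).$$
Insert this into the square of (5). Since $\Lambda^2n^{-1/2}\to0$, we obtain $N^2\le C_{\omega,\lambda}(\|f\|^2+\Lambda^2\|f\|N)$, which implies the claim. ∎

Return to the ghost head, and let $e_{<k}=|(E^1,\dots,E^{k-1})|$.

**Lemma 6.** For each $k\le L$ there are $\beta_k\in(0,1]$ and $M_k\ge1$, depending only on $L,K,\alpha_k,\dots,\alpha_L$, such that
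$$e_{<k}\le\beta_ke\quad\Longrightarrow\quad N\le M_k\Lambda^2\|f\|.\tag{6}$$

*Proof.* First suppose $e_{<k}=0$. Lemma 4 gives $\|Y^k\|\ge c|E^k|$. The columns of $W^{k+1},\dots,W^L$ have norm at least $1/(K\sqrt{\alpha_k})$. Apply Lemma 5 successively to the truncations with outputs $z^{k+1},\dots,z^L$. Each conclusion supplies the next hypothesis, because $N\ge|E|$ in each truncation. We obtain $\|Y^L\|\ge\lambda_ke$, with $\lambda_k$ depending only on the stated quantities.

For general $E$, linearity and Lemma 1(i) give
$$\|Y^L\|\ge\lambda_k(e-e_{<k})-Ce_{<k}.$$
This is at least $\lambda_ke/2$ for small $\beta_k$. Apply Lemma 5 once more to $B$, whose columns have norm one. ∎

For $k=1$ the hypothesis of (6) always holds. This proves the lower bound in Result 3, and Lemma 1(iv) then gives the linearization bound. The upper bound follows from (T1), (T5) and Lemma 1(i).

## Appendix D Distillation Dynamics

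Appendix E shows that $|W_0-W_*|_s\le C_R\gamma(T-t_0)$, where $C_R$ depends only on $L$ and $R$.

**Proof of Result 2.** We first find $\varrho\ge|W_0-W_*|_s/\sqrt\delta$ such that $|E|_s\le\varrho$ implies $e\le1$ and
$$\|J_{W_*+tE}E-f\|\le\tfrac14\|f\|\qquad\text{for }t\in[0,1].\tag{7}$$

In case (a), take $\varrho$ to be a small multiple of $\Lambda^{-2}$ and use Result 3.

In case (b), take $\varrho=C_RR/\sqrt\delta$, and note that $\Lambda=1$. Given $E$, let $k\le L$ be the largest index with $e_{<k}\le\beta_ke$, and set $\beta_{L+1}=1$. Since $s_\ell$ is nondecreasing,
$$e\le\frac{e_{<k+1}}{\beta_{k+1}}\le\frac{\varrho}{\beta_{k+1}\sqrt{\alpha_{k-1}}}.$$
By Lemma 1(iv) and (6), the left side of (7) is at most $CM_ke\|f\|$. None of $C,\varrho,M_k,\beta_{k+1}$ depends on $\alpha_0,\dots,\alpha_{k-1}$. Taking each $\alpha_{k-1}$ large enough therefore gives $e\le1$ and (7).

From here on, constants may depend on the shape and on $R,\delta$. Let $W=W_*+E$ with $|E|_s\le\varrho$, and let $r=g_W-g_{W_*}$. By (7), both $r$ and $J_WE$ lie within $\|f\|/4$ of $f$. Hence
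$$\langle\nabla_W\mathcal L,E\rangle=\langle r,J_WE\rangle\ge\tfrac7{16}\|f\|^2,\qquad |\nabla_W\mathcal L|^2\le C(n/m)\|f\|^2.$$

The gradient on one input is $\xi^\ell=(G^\ell)^\top r\,(h^{\ell-1})^\top$, evaluated at $W$. Here $\|G^\ell\|_{\rm op}\le C\sqrt{n/m}$. Moreover $s_\ell|h^{\ell-1}|^2\le2n$, except when $\ell=1$ and $|x|^2>2d$. That event has exponentially small probability. Its contribution is negligible by Hölder's inequality, since $\|r\|_4\le C\sqrt n\,|E|\le C\sqrt n\,\Lambda^2\|f\|$. Thus
$$\mathbb E\sum_\ell s_\ell|\xi^\ell|^2\le C(n^2/m)\|f\|^2.$$

The error $E_+$ after one step therefore satisfies
$$\mathbb E|E_+|_s^2\le|E|_s^2-\Big(\tfrac78\eta-C\eta^2\tfrac nm\big(1+\tfrac nb\big)\Big)\|f\|^2\le e^{-c\eta/\Lambda^4}|E|_s^2.$$
The last step uses the bound on $\eta$ and Result 3.

Let $E_t=W_t-W_*$, and let $S$ be the first time that $|E_t|_s>\varrho$. Then $e^{c\eta(t\wedge S)/\Lambda^4}|E_{t\wedge S}|_s^2$ is a nonnegative supermartingale. With probability at least $1-\delta$, it never exceeds $|E_0|_s^2/\delta\le\varrho^2$. On that event $S=\infty$, which proves the result.

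For the task outputs, $|E^\ell h^{\ell-1}|\le\sqrt n\,|E^\ell|/\sqrt{s_\ell}$ and $|a|\le n^{-1/2}$ give the stated bound. ∎

**Proof of Result 1.** On the ball $|W-W_0|_s\le2$, the first and second variations of $h^L$ are at most $C\rho$ and $C\rho^2$, with $\rho$ evaluated at $W$. So the residual and the first two derivatives of $W\mapsto g_W$ have norm at most $C\sqrt{n/m}$. Thus the gradient and Hessian of $\mathcal L$ are at most $Cn/m$ there.

A step from the unit ball stays in the larger ball, and lowers $\mathcal L$ by at least $|W_{t+1}-W_t|_s^2/(2\eta)$. Hence $|W_t-W_0|_s^2\le2\eta t\,\mathcal L(W_0)$. The hidden weights of $W_0$ and $W_*$ are independent of $B$, so (T5) gives $\mathcal L(W_0)\le C|W_*-W_0|_s^2$. For $\eta t\le c$, induction keeps the iterates in the unit ball.

Finally, $\bar G^L=B\operatorname{diag}(\mathbb E\sigma'(z^L))$ has rank at most $m$ and $n$ columns of norm at least $c$. So $\|\bar G^L\|_{\rm op}^2\ge cn/m$. By (6) with $k=1$, the Hessian at $W_*$ has an eigenvalue at least $cn/m$. This gives the instability. ∎

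## Appendix E Trained Networks Are Regular

Write $X\prec y$ if, for all $\epsilon,D>0$, we have $|X|\le n^\epsilon y$ with probability at least $1-n^{-D}$ for large $n$. The probability is over $V_0$ and $x$. Such bounds survive unions over neurons and training examples. Here constants depend only on $L$ and $R$.

**Norms.** Outside an exponentially unlikely event, $\|V_0^\ell\|_{\rm op}\le3$, and its columns have norm at least $\frac34\sqrt{s_\ell}$.

On a training input, let $p^\ell=\partial(a\cdot h^L)/\partial h^\ell$ and $u^\ell=D^\ell p^\ell$. That input contributes $-\gamma s_\ell\,\mathrm{loss}'\,u^\ell(h^{\ell-1})^\top$ to the averaged update, so
$$|V_{t+1}^\ell-V_t^\ell|\le\gamma\sqrt{s_\ell}\prod_{k>\ell}\|V_t^k\|_{\rm op}.$$
Downward induction on $\ell$ bounds all operator norms by $C$, and gives $|V_{t+1}-V_t|_s\le C\gamma$. Since $|\sigma|\le1$, each column of $\Delta_t^\ell=V_t^\ell-V_0^\ell$ with $\ell\ge2$ has norm at most $Cn^{-1/2}$. This proves condition 1.

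**Probes at initialization.** Let $H^k=\mathbb E\nabla h^k$ at $V_0$. For the neuron $(\ell,j)$ with initial row $v_j$, take
$$\theta=\mathbb E\nabla z_j^\ell=(H^{\ell-1})^\top v_j.$$
The probes are the rows of $V_0^\ell H^{\ell-1}$, whose operator norm is at most $3^L$.

For a background neuron, $\partial_\theta z_i^k=v_j\cdot H^{\ell-1}\nabla z_i^k$. The second factor is independent of $v_j$ and has bounded norm. Hence
$$\partial_\theta z_i^k\prec n^{-1/2}.\tag{8}$$
For $k<\ell$, the chain rule gives $\|\nabla\partial_\theta h^k\|_{\rm op}\le C\max_{k'\le k}|\partial_\theta z^{k'}|_\infty$. This is bounded, and $\prec n^{-1/2}$ by (8). Apply (T1) with arbitrarily large $p$. For any matrix $M$ depending on the weights but not on $x$,
$$|M(\partial_\theta h^k-H^k\theta)|\prec n^{-1/2}|M|.\tag{9}$$
In particular, $\partial_\theta z_j^\ell-|\theta|^2\prec n^{-1/2}$.

To bound $|\theta|$ from below, suppose $|H^{\ell-1}|^2\ge cn_{\ell-1}$, as holds for $H^0=I$. Gaussian concentration gives $|\theta|\ge c'$ for every $j$. Row $j$ of $H^\ell$ has inner product $\mathbb E[\sigma'(z_j^\ell)\partial_\theta z_j^\ell]$ with $\theta$. This is at least $c''$, because $\sigma'>0$ and $\|z_j^\ell\|\le C$. The hypothesis therefore propagates to layer $\ell$.

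**Leaving one neuron out.** Rerun the teacher's training with the activation of neuron $(\ell,j)$ replaced by zero, and mark this run with a tilde. Its updates $\tilde\Delta_t$ and vectors $\tilde u^k$ are independent of that neuron's initial incoming row and outgoing column. The norm upper bounds above hold for this run too. We claim that, for every choice of neuron,
$$|\Delta_t-\tilde\Delta_t|\prec n^{-1/2}.\tag{10}$$

This is trivial at $t=0$. Assume it at step $t$. On each training input, forward propagation gives
$$|h^k-\tilde h^k|+|D^k-\tilde D^k|\prec1,$$
so the loss derivatives differ by $\prec n^{-1/2}$.

We next show, downward in $k$ and for every deleted neuron, that
$$|p^k|_\infty\prec n^{-1},\qquad |u^k-\tilde u^k|\prec n^{-1}.$$
At the top, $p^L=\tilde p^L=a$. For $k<L$, the previous case and (10) give $|p^k-\tilde p^k|\prec n^{-1}$. When neuron $(k,i)$ is deleted, $\tilde p_i^k$ is the inner product of its Gaussian outgoing column with the independent vector $\tilde u^{k+1}$. That vector has norm at most $Cn^{-1/2}$, so $p_i^k\prec n^{-1}$. For any deleted neuron, it follows that
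$$|u^k-\tilde u^k|\le|p^k-\tilde p^k|+|p^k|_\infty|D^k-\tilde D^k|\prec n^{-1}.$$
Substituting in the update proves (10) at step $t+1$.

**Probes after training.** Keep the initial probes. For $k\le\ell$, the matrix $\tilde\Delta_T^kH^{k-1}(H^{\ell-1})^\top$ is independent of $v_j$ and has Euclidean norm at most $C$. With (10), this gives $|\Delta_T^kH^{k-1}\theta|\prec n^{-1/2}$.

Let subscripts $0$ and $T$ denote the initial and trained networks on the Gaussian input $x$. By (9), $|\Delta_T^k\partial_\theta h_0^{k-1}|\prec n^{-1/2}$. By (T1) and forward propagation, $|D_T^k-D_0^k|\prec1$. The difference $y^k=\partial_\theta z_T^k-\partial_\theta z_0^k$ satisfies $y^1=\Delta_T^1\theta$ and
$$y^k=\Delta_T^k\partial_\theta h_0^{k-1}+V_T^k\big[D_T^{k-1}y^{k-1}+(D_T^{k-1}-D_0^{k-1})\partial_\theta z_0^{k-1}\big].$$
By (8) and induction, $|y^k|\prec n^{-1/2}$ for all $k\le\ell$.

Both probe inequalities therefore hold for the trained network, outside an event of joint probability at most $n^{-3}$. Markov's inequality supplies the set $\mathcal X$. This proves condition 2 and completes Result 3. ∎
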